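# The Price of Covariance in KOALA: Lower Bounds for Kalman Optimization with Loss Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

KOALA trains a model with $n$ parameters by feeding the minibatch loss to a Kalman filter whose covariance is replaced by a multiple of the identity. We ask how much can be gained by undoing this approximation. We study filters that keep $r$ eigenvalues of the covariance, with constant isotropic state noise. The case $r=1$ is KOALA-V, and $r=n$ is the exact extended Kalman filter.

On noiseless isotropic Gaussian least squares with batch size $b\le n$, the filter asymptotically needs $\Omega(n/b+\sqrt{nr/b})$ steps per halving of the loss. This holds for every adaptive choice of measurement noise and of targets not below the minimum loss. KOALA-V needs $O(n/b)$ steps, so the exact filter is $\Omega(\sqrt b)$ times slower than its approximation. With oracle tuning, the exact filter attains the bound up to a factor $O(\log n)$.

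For full-batch smooth strongly convex losses with known minimum value and any fixed condition number bound above one, the largest constant learning rate that guarantees convergence is $\Theta(1/r)$. Larger rates can cause exponential divergence.

## Introduction

Kalman filtering offers a principled route to optimization: the parameters are a hidden state, and the posterior covariance serves as a preconditioner. KOALA (Davtyan et al. 2022) makes this route practical by using the scalar loss as its only measurement and by replacing the $n\times n$ covariance with a scaled identity. The second step looks like a sacrifice of accuracy for cost, so a more faithful covariance is the obvious improvement. This is the motivation of KOALA++ (Xia, Davtyan, and Favaro 2025).

We show that the exact filter can be much worse than the approximation, even on perfectly or almost perfectly conditioned problems. The cause is the loss measurement. The linearization of a quadratic loss reaches the optimal value only halfway to the minimizer. The filter takes this half step and then records the gradient direction as resolved. A scalar covariance forgets the mistake, whereas a richer one steers later steps away from that direction.

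**The contributions are the following:** 1) We define a family KOALA-$r$, with $O(nr)$ storage and constant state noise, that connects KOALA-V to the exact filter; 2) On noiseless isotropic Gaussian least squares with $b\le n$, we prove that its convergence rate is $O(\min\{b/n,\sqrt{b/(nr)}\})$ for all adaptive measurement noises and feasible targets; 3) We attain this rate up to $O(\log n)$ by oracle tuning, when $r=n$ or $rb\ge Cn\log^2n$; 4) For full-batch smooth strongly convex losses with known minimum value, we determine the critical constant learning rate up to factors that depend only on the condition number.

## Prior Work

**Kalman filtering.** Davtyan et al. (2022) analyze KOALA-V with decaying learning rates. KOALA++ propagates a gradient–covariance product. Chang et al. (2023) use low-rank filters that measure network outputs instead of losses. Kiruluta (2026) proves convergence of Kalman-style updates on strongly convex objectives, assuming uniform spectral bounds on the preconditioner. The closest observation to ours is in arXiv:2612.10100, which shows that loss measurements accumulate one outer product per batch and so do not reproduce online natural policy gradient. We know of no earlier lower bound that separates the exact loss-measuring filter from its scalar approximation.

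**Polyak steps and space dilation.** Without measurement noise, KOALA-V with the optimal target is the method of Polyak (1969). Orabona and D'Orazio (2025) show that Polyak steps can fail when the minimum is underestimated or interpolation fails. Our examples have neither defect. Shor (1985) analyzes Polyak-type steps with rank-one metric updates, limiting the update by bounds on $\nabla L(x)^\top(x-x^*)/(L(x)-L^*)$. That ratio, which is 2 for quadratics, also drives our lower bound.

**Adaptive methods.** Reddi, Kale, and Kumar (2018) and Kunstner, Balles, and Hennig (2019) exhibit failures of other preconditioners built from gradients. Our divergent example first prescribes a trajectory and then fits a function to it, as Dai (2002) does for BFGS.

**Memory lower bounds.** Following Sharan, Sidford, and Valiant (2019), OpenAI (2026) shows that noiseless Gaussian regression with $O(n^2)$ bits of memory needs $\Omega(n\log(1/\delta))$ samples for accuracy $\delta$. This is the order that KOALA-V uses. Our bound concerns a specific family in exact arithmetic, and is larger by a factor $\sqrt b$ for the exact filter.

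## Risk Minimization with a Richer Covariance

Let $\lambda_1(P)\le\dots\le\lambda_n(P)$ be the eigenvalues of a symmetric matrix $P$. The *capped* matrix $[P]_r$ has the same eigenvectors, with each eigenvalue $\lambda$ replaced by $\min\{\lambda,\lambda_r(P)\}$. This is similar in spirit to Frequent Directions (Liberty 2013).

> **Algorithm 1: KOALA-$r$**, for $1\le r\le n$.
>
> Choose $x_0$, a state noise $Q>0$, and $P_0=p_0I$ with $p_0\ge Q$.
>
> For $k=0,1,\dots$, receive a minibatch loss $\hat L_k$, choose a target $\hat L_k^{\rm target}$ and a measurement noise $R_k\ge0$, and set
> $$g_k=\nabla\hat L_k(x_k),\qquad y_k=\hat L_k(x_k)-\hat L_k^{\rm target},\qquad S_k=g_k^\top P_kg_k+R_k,$$
> $$x_{k+1}=x_k-\frac{y_k}{S_k}P_kg_k,\qquad P_k^+=P_k-\frac{P_kg_kg_k^\top P_k}{S_k},\qquad P_{k+1}=[P_k^+]_r+QI.$$

We stop if $g_k=0$. Each $P_k$ is a multiple of the identity minus a matrix of rank less than $r$.

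For $r=n$, capping does nothing, and we obtain the extended Kalman filter of KOALA's state-space model. For $r=1$ and $P_k=pI$, we have
$$[P_k^+]_1=\frac{pR_k}{p|g_k|^2+R_k}I,$$
which is exactly the KOALA-V recursion.

Scaling $p_0$, $Q$ and all $R_k$ by a common factor does not change the iterates, so **we set $Q=1$**. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

## Convergence Analysis

### Least squares with arbitrary tuning

Consider
$$\hat L_k(x)=\frac1{2b}\sum_{i=1}^b\big(a_{k,i}^\top(x-x^*)\big)^2,\qquad a_{k,i}\sim\mathcal N(0,I_n)\text{ independent}. \tag{1}$$
The expected risk is $L(x)=|x-x^*|^2/2$. A target is *feasible* if it is at least the minimum loss, which is $0$. Define
$$\Gamma=\min\Big\{\frac bn,\ \sqrt{\frac b{nr}}\Big\}.$$

**Theorem 1.** *Let $n\ge20$, $1\le b\le n$ and $x_0\ne x^*$. Run KOALA-$r$ on (1) with any feasible targets and any $R_k\ge0$, which may depend on all minibatches up to and including the current one. Then*
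$$\liminf_{T\to\infty}\frac1T\log L(x_T)\ge-C\Gamma\quad\text{almost surely},$$
*and for every $T$,*
$$\mathbb E\log\frac{L(x_T)}{L(x_0)}\ge-C\Gamma T-C\sqrt{\frac{bT}n}-\log\big((1+p_0)(T+1)\big).$$
*In contrast, KOALA-V with zero targets and $R_k=0$ satisfies $\mathbb E\log\frac{L(x_T)}{L(x_0)}\le-\frac{3bT}{8n}$, and $\lim_T\frac1T\log L(x_T)\le-\frac{3b}{8n}$ almost surely.*

*Proof.* See Supplement B.

Thus no $r$ improves the asymptotic rate of KOALA-V on (1) by more than a constant factor. For $r\ge n/b$, the filter is slower by $\Omega(\sqrt{rb/n})$. The gap also appears in short runs: for $T\le n$, the exact filter reduces the expected log-loss by $O(\sqrt{bT/n})$ plus a logarithmic term, against $\Omega(bT/n)$ for KOALA-V.

The square root cannot be improved.

**Theorem 2.** *Let $n\ge20$, $1\le b\le n$ and $x_0\ne x^*$. Suppose that $r=n$ or $rb\ge Cn\log^2n$. There is a choice of $R_k$, as a function of $P_k$ and $x_k-x^*$, for which KOALA-$r$ with zero targets on (1) satisfies*
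$$\limsup_{T\to\infty}\frac1T\log L(x_T)\le-\frac{c\,\Gamma}{\log n}\quad\text{almost surely}.$$

*Proof.* See Supplement C.

This tuning uses population quantities. Theorem 1 covers it, and its purpose is to certify that theorem's sharpness.

### The critical learning rate

We now take $\hat L_k=L$ for all $k$, with $\min L=0$. We use KOALA's target rule $\hat L_k^{\rm target}=(1-\varepsilon)L(x_k)$ with a constant learning rate $\varepsilon\in(0,1]$.

**Theorem 3.** *(a) If $L$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, and $R_k=0$, then*
$$(1-\varepsilon)^T\le\frac{L(x_T)}{L(x_0)}\le\exp\Big(-\varepsilon T+\frac{\kappa\varepsilon^2r}4(T+p_0)\Big).$$

*(b) Let $0<\alpha<1$ and $\varepsilon r\ge C/\alpha^2$. For every $n\ge r$, $x_0$, $p_0$ and constant $R_k=R\ge0$, there is a $C^\infty$ function $L$ with minimum $0$ and*
$$(1-\alpha)I\preceq\nabla^2L(x)\preceq(1+\alpha)I\quad\text{for all }x,$$
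*on which $\inf_k e^{-\varepsilon k}L(x_k)>0$.*

*Proof.* See Supplement D.

For fixed $\kappa>1$ and $R=0$, the critical learning rate is therefore $\Theta(1/r)$. As $r$ grows, the best constant learning rate needs $\Theta(r)$ steps per halving of the loss in the worst case. KOALA-V, by comparison, converges for every $\varepsilon\le1$. Polyak's argument gives
$$|x_{k+1}-x^*|^2\le|x_k-x^*|^2-\varepsilon\frac{L(x_k)^2}{|g_k|^2}\le\Big(1-\frac{\varepsilon}{4\kappa}\Big)|x_k-x^*|^2 .$$

## Ablations

We examine the assumptions analytically; we report no experiments.

**Minibatch noise and schedules.** Theorem 1 allows all feasible schedules, but the full-batch slowdown cannot be extended to all of them. With $R=0$, a step with $\varepsilon=0$ leaves $x_k$ unchanged and gives $P_{k+1}g_k=g_k$. Alternating $\varepsilon=0$ and $\varepsilon=1$ therefore reproduces Polyak's method at half speed.

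**Skipping small gradients.** KOALA skips updates whose gradient norm is below a threshold. This does not prevent divergence, since the construction for Theorem 3(b) can keep all gradient norms above any given threshold.

**Scope.** The theorems do not cover infeasible targets, adaptive $Q$, momentum, layer-wise updates, or the recursion of KOALA++. The constant in Theorem 3(b) is large and has not been optimized.

## Conclusions

The exact filter is not a uniformly better algorithm that KOALA merely approximates. On the well-conditioned problems studied here, it gains only a square root of the batch size, and its stable learning rate falls inversely with the dimension. A refinement that retains the guarantees of KOALA-V must therefore depart from the exact filter with constant state noise, or from the tunings considered here.

# Supplementary Material

We translate the minimizer to the origin. Within one step we drop the index $k$, write $x^+=x_{k+1}$, and set $s=g^\top Pg$. Let $\varphi$ be the angle between $g$ and $x$.

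## A. Properties of the Update

**Lemma 1.** *For any sequence of gradients:*

*(a) $\lambda_j(P_k)\ge\min\{j,r,k+1\}$;*

*(b) $\sum_{k<T}|P_kg_k|^2/S_k\le r(p_0+T)$.*

*Proof.* (a) Since $P_k^+\succeq0$ and $p_0\ge1$, we have $P_k\succeq I$ for all $k$. Rank-one interlacing gives
$$\lambda_j(P_{k+1})=\lambda_j(P_k^+)+1\ge\lambda_{j-1}(P_k)+1\qquad(2\le j\le r). \tag{2}$$
The claim follows by induction.

(b) Let $t(P)$ be the sum of the $r$ smallest eigenvalues. Take orthonormal eigenvectors for the $r-1$ smallest eigenvalues of $P=P_k$. On their orthogonal complement, $P$ equals $\lambda_r(P)I$. Adding one vector from this complement gives a $P$-invariant $r$-dimensional subspace that contains $g$.

The trace of $P^+$ on this subspace is $t(P)-|Pg|^2/S$, which is at least $t(P^+)$ by Ky Fan's principle. Capping preserves $t$, so
$$t(P_{k+1})\le t(P_k)-|P_kg_k|^2/S_k+r.$$
Sum over $k$. ∎

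For $\tau>0$, define
$$V_\tau(x,P)=x^\top(P+\tau I)^{-1}x,\qquad z=\tau(P+\tau I)^{-1}x,$$
$$w=g^\top z,\qquad D=g^\top P^2(P+\tau I)^{-1}g,\qquad\delta=g^\top x-y.$$
Write $V=V_\tau(x,P)$ and $V^+=V_\tau(x^+,P^+)$.

**Lemma 2.** *We have*
$$V^+=V-\frac{y^2}S+\frac{(\delta-w)^2}{S-D}. \tag{3}$$
*If $g^\top x>0$ and $y\le g^\top x/2$, then*
$$V^+\ge V-\frac{w^2}D\qquad\text{and}\qquad V^+\ge\frac{\cos^2\varphi}{16}\,V. \tag{4}$$

*Proof.* By continuity we may assume $R>0$. Put
$$A(u)=(u-x)^\top P^{-1}(u-x)+\frac{|u|^2}\tau=V+(u-z)^\top(P^{-1}+\tau^{-1}I)(u-z).$$
Define $A^+$ in the same way from $(x^+,P^+)$, so that $V^+=\min A^+$. Completing the square gives
$$A^+(u)=A(u)+\frac{(\delta-g^\top u)^2}R-\frac{y^2}S. \tag{5}$$
Since $g^\top(P^{-1}+\tau^{-1}I)^{-1}g=s-D$, minimizing (5) yields (3).

The additional assumptions imply $|y|\le\delta$. By Cauchy–Schwarz,
$$\frac{y^2}S\le\frac{\delta^2}S\le\frac{(\delta-w)^2}{S-D}+\frac{w^2}D,$$
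which proves the first inequality in (4).

For the second, let $u$ minimize $A^+$. If $|g^\top u|\ge g^\top x/4$, then
$$V^+\ge\frac{|u|^2}\tau\ge\frac{\cos^2\varphi\,|x|^2}{16\tau}\ge\frac{\cos^2\varphi}{16}V.$$
Otherwise, $A(u)\ge(g^\top(u-x))^2/s\ge9(g^\top u)^2/s$. Cauchy–Schwarz also gives $y^2/S\le(\delta-g^\top u)^2/R+(g^\top u)^2/s$. Hence (5) implies
$$V^+\ge A(u)-(g^\top u)^2/s\ge\tfrac89A(u)\ge\tfrac89V.\qquad∎$$

## B. Proof of Theorem 1

Fix $x\ne0$. Splitting each sample along $x$ and $x^\perp$ gives
$$g=\frac{|x|\chi}b\Big(\chi\frac x{|x|}+\zeta\Big),\qquad g^\top x=2\hat L(x),\qquad\cos^2\varphi=\frac{\chi^2}{\chi^2+|\zeta|^2}. \tag{6}$$
Here $\chi^2$ is chi-squared with $b$ degrees of freedom, and $\zeta$ is an independent standard Gaussian vector in $x^\perp$. Feasibility means $y\le g^\top x/2$, so (4) applies. In particular, almost surely no iterate is zero.

**Lemma 3.** *Fix $x\neq0$, a vector $v$ with $|v|^2\le\theta\le2$, and an orthogonal projector $\Pi$ of rank greater than $n/2$. There is a function $Z\ge0$ of the minibatch, whose law depends only on $(n,b,\theta)$, such that $\mathbb EZ\le C\theta b/n$ and*
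$$\max\Big\{1-\frac{(g^\top v)^2}{|\Pi g|^2},\ \frac{\cos^2\varphi}{16}\Big\}\ge e^{-Z}.$$

*Proof.* Choose a unit vector $e\perp x$ with $v\in\operatorname{span}(x,e)$. Choose a subspace of the range of $\Pi$ that is orthogonal to $x$ and $e$ and has dimension $d=\lfloor n/2\rfloor-1\ge9$. Let $\zeta'$ be the projection of $\zeta$ onto it. By (6),
$$\frac{(g^\top v)^2}{|\Pi g|^2}\le\xi:=\theta\,\frac{\chi^2+(e^\top\zeta)^2}{|\zeta'|^2}.$$
The numerator and denominator of the last fraction are independent chi-squared variables with $b+1$ and $d$ degrees of freedom. Therefore
$$\mathbb E\xi^4\le\theta^4\frac{(b+7)^4}{(d-8)^4}\le C(\theta b/n)^4.$$

Set $Z=2\xi+\mathbf 1_{\{\xi>1/2\}}\log(16/\cos^2\varphi)$. Its law depends only on $(n,b,\theta)$. The required inequality holds because $1-\xi\ge e^{-2\xi}$ for $\xi\le1/2$.

Finally, $\log(16/\cos^2\varphi)\le C+C(|\zeta|^2/\chi^2)^{1/8}$, so this logarithm has $L^2$ norm at most $C(n/b)^{1/8}$. The Cauchy–Schwarz and Markov inequalities give
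$$\mathbb EZ\le C\theta b/n+C(\theta b/n)^2(n/b)^{1/8}\le C\theta b/n.\qquad∎$$

We apply Lemma 3 at each step, conditionally on the past, with a deterministic $\theta_k$. The resulting variables $Z_k$ are independent, because their conditional laws are deterministic.

**Case 1: $r\le n/2$ and $r<n/b$.** Here $\Gamma=b/n$. Let $\Pi$ project onto the top eigenspace of $P$, which has dimension at least $n-r+1>n/2$. Put $v=Px/(\lambda_n(P)|x|)$, so that $|v|\le1$. The step is parallel to $Pg$, and hence
$$\frac{|x^+|^2}{|x|^2}\ge1-\frac{(x^\top Pg)^2}{|x|^2|Pg|^2}\ge1-\frac{(g^\top v)^2}{|\Pi g|^2}.$$
Also $g^\top x^+=g^\top x-ys/S\ge g^\top x/2$, so the same ratio is at least $\cos^2\varphi/4$. Lemma 3 with $\theta=1$ gives $|x_{k+1}|^2\ge e^{-Z_k}|x_k|^2$. Taking expectations of logarithms and applying the strong law proves the two lower bounds.

**Case 2: all other $r$.** Now $r\ge n/(2b)$, so both $\sqrt{b/(nr)}$ and $1/r$ are at most $2\Gamma$. Define
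$$m_k=\min\{k+1,r,\lceil n/2\rceil\},\qquad\tau_k=\min\{m_k,\sqrt{nm_k/b}\},$$
$$U_k=\tau_kV_{\tau_k}(x_k,P_k)=x_k^\top(I+P_k/\tau_k)^{-1}x_k.$$
Then $U_k\le|x_k|^2$ and $U_0=|x_0|^2/(1+p_0)$.

Let $\Pi$ project onto the eigenspaces of $P_k$ with eigenvalue at least $m_k$. By Lemma 1(a), its rank is at least $n-m_k+1>n/2$. Take $\tau=\tau_k\le m_k$ in Lemma 2. Then
$$D\ge\tfrac12m_k|\Pi g|^2,\qquad|z|^2\le\tau_kV.$$
Apply (4) and Lemma 3 with $v=z\sqrt{2/(m_kV)}$ and $\theta_k=2\tau_k/m_k$. This gives
$$V^+\ge e^{-Z_k}V,\qquad\mathbb EZ_k\le C\sqrt{b/(nm_k)}.$$

Capping cannot decrease $V_\tau$. Adding $I$ to the covariance divides it by at most $1+1/\tau$. Increasing $\tau$ cannot decrease $\tau V_\tau$, and $\tau_k$ is nondecreasing. Consequently
$$\log U_{k+1}\ge\log U_k-Z_k-\log(1+1/m_k)-\sqrt{b/(nm_k)}. \tag{7}$$
Since $m_k\ge\min\{k+1,r/2\}$,
$$\sum_{k<T}\log(1+1/m_k)\le\log(T+1)+\frac{2T}r,\qquad\sum_{k<T}m_k^{-1/2}\le2\sqrt T+T\sqrt{2/r}.$$
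Summing (7) proves the bound in expectation. The $Z_k$ are identically distributed for $k\ge n$, so the strong law gives the almost sure bound.

**KOALA-V.** With zero target and $R=0$, the update is $x^+=x-\frac{g^\top x}{2|g|^2}g$. Thus $|x^+|^2=(1-\frac34\cos^2\varphi)|x|^2$. By (6), these factors are independent and identically distributed, and $\mathbb E\cos^2\varphi=b/(b+n-1)\ge b/(2n)$. Both claims follow. ∎

## C. Proof of Theorem 2

Under the hypotheses, $\Gamma=\sqrt{b/(nr)}$. We use a standard consequence of Gaussian hypercontractivity (Janson 1997, Chapter 5): every polynomial $F$ of degree at most four in jointly Gaussian variables satisfies
$$\|F\|_{L^4}\le C\|F\|_{L^1}. \tag{8}$$

**Potential and tuning.** Put $\ell=\log n$ and $p=\ell\sqrt{nr/b}\ge1$. For $P\succeq0$, define
$$\Phi(x,P)=\int_p^\infty V_\tau(x,P)\,\frac{d\tau}\tau,\qquad\text{so that}\qquad\frac{|x|^2\log2}{\lambda_n(P)+2p}\le\Phi(x,P)\le\frac{|x|^2}p. \tag{9}$$
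Expectations below are conditional on the past. With $X=|x|^2$,
$$\mathbb E\,gg^\top=(1+1/b)xx^\top+(X/b)I. \tag{10}$$
Let $\sigma=\mathbb Es/X$ and $N=\lambda_n(P)$. By (10), $N\le b\sigma$. For a large absolute constant $C_1\ge1$, choose
$$R=\Lambda X,\qquad\Lambda=\Lambda(\sigma)=\max\{2p^2,\ C_1\sigma\log(e+b\sigma/p)\}.$$

**The measurement.** The zero target gives $y=\delta=g^\top x/2$. Put $\bar w=g^\top(x-z)=2y-w$. Since $R\le S-D\le R+s$, identity (3) gives
$$V^+-V=-\frac{w\bar w}{S-D}+\frac{y^2D}{S(S-D)}\le-\frac{w\bar w}R+\frac{|w\bar w|s+y^2D}{R^2}.$$
Let $h_\tau=x^\top z/X$. By (10) and $z^\top(x-z)\ge0$,
$$\mathbb E\,w\bar w\ge X^2h_\tau(1-h_\tau).$$
With $\omega_\tau=N/(N+\tau)$, we have $|z|\le|x|$, $|x-z|\le\omega_\tau|x|$ and $D\le\omega_\tau s$. Also $\mathbb E(g^\top v)^2\le3X|v|^2$ for every fixed $v$. Hölder's inequality and (8) give $\mathbb E(|w\bar w|s+y^2D)\le C\omega_\tau\sigma X^3$. Hence
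$$\mathbb EV^+-V\le\frac X\Lambda\Big(-h_\tau(1-h_\tau)+\frac{C\sigma\omega_\tau}\Lambda\Big).$$

The number $h_\tau$ is an average of the numbers $\tau/(\lambda_i(P)+\tau)$, with weights independent of $\tau$. It increases to $1$, and Jensen's inequality gives $\tau h_\tau'\le h_\tau(1-h_\tau)$. Therefore
$$\int_p^\infty h_\tau(1-h_\tau)\frac{d\tau}\tau\ge1-h_p,\qquad\int_p^\infty\omega_\tau\frac{d\tau}\tau=\log(1+N/p).$$
For $C_1$ large enough, we obtain
$$\mathbb E\Phi(x^+,P^+)\le\Phi(x,P)-\frac X\Lambda\Big(\frac34-h_p\Big). \tag{11}$$

**The state noise.** For $\tau\ge p$,
$$V_\tau(x,P-I)-V_\tau(x,P)\ge|z|^2/\tau^2\ge h_p^2X/\tau^2.$$
Integrating gives $\Phi(x,P-I)-\Phi(x,P)\ge h_p^2X/(2p^2)\ge h_p^2X/\Lambda$.

Set $\Phi_k=\Phi(x_k,P_k-I)$. Since $\frac34-h+h^2\ge\frac12$, this estimate together with (9) and (11) yields
$$\mathbb E\Phi(x_{k+1},P_k^+)\le(1-\gamma_k)\Phi_k,\qquad\gamma_k=\frac p{2\Lambda(\sigma_k)}\le\frac14.$$
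The $\gamma_k$ are determined by the past. Thus
$$\prod_{k<T}\frac{\Phi(x_{k+1},P_k^+)}{(1-\gamma_k)\Phi_k}$$
is a nonnegative supermartingale, and is almost surely bounded.

**Capping.** For $r=n$ there is no capping. Otherwise, the capped eigenvalues are lowered from at most $N_k$ to $N_{k+1}-1$. This multiplies $\Phi$ by at most
$$\frac{N_k+p}{N_{k+1}-1+p}=\frac{N_k+p}{N_{k+1}+p}\Big(1+\frac1{N_{k+1}-1+p}\Big).$$
The first factors telescope. By Lemma 1(a), the second is at most $1+1/r$ for $k\ge r$. Using (9) and $N_T\le p_0+T$, we obtain almost surely
$$\limsup_T\frac1T\log|x_T|^2\le-\liminf_T\frac1T\sum_{k<T}\gamma_k+\frac{\mathbf 1_{\{r<n\}}}r. \tag{12}$$

**The average of $\gamma_k$.** Call a step *bad* if $\sigma_k>\sigma_*:=K\ell nr/b$, where $K\ge3$ will be an absolute constant. Since $2p^2\le\ell\sigma_*$ and $b\sigma_*/p\le Kn^{3/2}$,
$$\Lambda(\sigma_*)\le C\sigma_*\ell\log K.$$
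By Cauchy–Schwarz and (10),
$$\mathbb E|Pg|^2\ge\frac{(\mathbb Es)^2}{\mathbb E|g|^2}\ge\frac{b\sigma^2X}{3n}.$$
By (8) and the Paley–Zygmund inequality, $|Pg|^2\ge\frac12\mathbb E|Pg|^2$ with probability at least $2c_0$, for an absolute $c_0>0$. By Markov's inequality, $s>\sigma X/c_0$ with probability at most $c_0$. We have $\Lambda\ge\sigma$, and $\sigma^2/\Lambda(\sigma)$ is increasing. So at a bad step, with conditional probability at least $c_0$,
$$\frac{|Pg|^2}S\ge\frac{cb\sigma^2}{n\Lambda(\sigma)}\ge\frac{crK}{\log K}.$$

The strong law for bounded martingale differences and Lemma 1(b) now show that the bad steps almost surely have upper density at most $C(\log K)/K$. Fix $K$ so that this is at most $1/2$. At every other step,
$$\gamma_k\ge\frac p{2\Lambda(\sigma_*)}\ge\frac{c\Gamma}\ell.$$
If $r<n$, the hypothesis $rb\ge Cn\ell^2$ with $C$ large makes $1/r$ at most a quarter of this last bound. Substituting into (12) proves the theorem. ∎

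## D. Proof of Theorem 3

### Part (a)

With $R=0$, we have $g^\top(x^+-x)=-\varepsilon L(x)$, so convexity gives $L(x^+)\ge(1-\varepsilon)L(x)$. Smoothness and $S\ge|g|^2\ge2\mu L(x)$ give
$$\frac{L(x^+)}{L(x)}\le1-\varepsilon+\frac{\kappa\mu\varepsilon^2L(x)|Pg|^2}{2S^2}\le\exp\Big(-\varepsilon+\frac{\kappa\varepsilon^2}4\,\frac{|Pg|^2}S\Big).$$
Multiply over $k$ and apply Lemma 1(b). ∎

### Part (b)

We first prescribe loss values and gradients along a trajectory, and then construct a function that has them. The trajectory alternates *slides*, during which variance accumulates in unobserved directions, with single *jumps* into such a direction.

Let $M\ge1000$, to be fixed at the end, and assume $\varepsilon r\ge5M^2$. Put $m=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$.

**Slides.** Suppose that $x=o+te$, where $e$ is a unit eigenvector of $P$ with eigenvalue $\lambda\ge1$, $o\perp e$ and $t>\sqrt R$. A slide step prescribes the loss $t^2/2$ and the gradient $te$. It fixes $o$ and multiplies $t$ by
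$$1-\frac\varepsilon2\,\frac{\lambda t^2}{\lambda t^2+R}\in\Big[1-\frac\varepsilon2,\ 1-\frac\varepsilon4\Big]. \tag{13}$$
The eigenvalue of $P^+$ along $e$ is at most $R/t^2\le1$. So $e$ remains an eigenvector of the next covariance, with eigenvalue in $[1,2]$.

Let $\nu_1\le\dots\le\nu_{n-1}$ be the eigenvalues of $P$ on $e^\perp$. The measurement does not change them, and the capping level is at least $\nu_{r-1}$. Hence each of $\nu_1,\dots,\nu_{r-1}$ increases by exactly one per step. By interlacing, a slide of $m'$ steps gives
$$\lambda_i(P_{\rm after})\ge\lambda_{i-1}(P_{\rm before})+m'\qquad(2\le i\le r). \tag{14}$$

Slide $0$ starts at $T_0e_0$, with $e_0$ a unit vector, $o_0=0$ and $T_0\ge2^{rm}(1+\sqrt R)$. It lasts $rm$ steps, and every later slide lasts $m$ steps. We maintain the following conditions at the end of each slide:
$$x=o+te,\quad|o|\le t,\quad t>\sqrt R,\quad Pe=\sigma e,\quad1\le\sigma\le2,\quad\lambda_i(P)\ge\frac{(i-2)m}2\ \ (2\le i\le r). \tag{15}$$
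They hold after slide $0$, by (13) and (14).

**Jumps.** Assume (15). Then
$$N:=\lambda_n(P)\ge\frac{r-2}{4\varepsilon}\ge\frac{M^2}{\varepsilon^2}.$$
Choose a unit eigenvector $u$ for $N$, with its sign such that $u^\top e_0\le0$. It is orthogonal to $e$, since $N>2$. Put $\eta=M/(\varepsilon N)$, so that $\eta\le\varepsilon/M$ and $N\eta^2\le1$.

Prescribe the loss $t^2/2$ and the gradient $t(e-\eta u)$. With $\bar S=\sigma+N\eta^2+R/t^2\in[1,4]$, the update is
$$x^+=o+t\Big(1-\frac{\varepsilon\sigma}{2\bar S}\Big)e+\beta u,\qquad\beta=\frac{Mt}{2\bar S}\in\Big[\frac{Mt}8,\frac{Mt}2\Big].$$
The plane spanned by $e$ and $u$ is invariant under $P^+$, whose matrix there is
$$\begin{pmatrix}\sigma-\sigma^2/\bar S&\sigma N\eta/\bar S\\ \sigma N\eta/\bar S&N-N^2\eta^2/\bar S\end{pmatrix}.$$
The first diagonal entry is at most $2$, the second is at least $N/2$, and the off-diagonal entry is at most $N\eta$. So this matrix has a top unit eigenvector $e'$ with
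$$|e'-u|\le\frac{N\eta}{N/2-2}\le4\eta.$$
The vector $e'$ is also an eigenvector of the next covariance. Moreover,
$$|x^+-\beta e'|\le|o|+t+4\eta\beta\le4t.$$
Hence $x^+=o'+T'e'$ with $o'\perp e'$, $|o'|\le4t$ and $T'\ge Mt/9$.

Now slide for $m$ steps along $e'$. By (13), the final coordinate lies in $[T'/2,T']$, so it exceeds $4t$. By (2) and (14), the new $\lambda_i$ is at least the old $\lambda_{i-2}$ plus $m$ for $4\le i\le r$, and is at least $m$ for $i=2,3$. This restores (15).

**Growth.** Let slide $j$ run from $o_j+T_je_j$ to $X_j=o_j+t_je_j$, and let $u_j,\eta_j$ describe the jump at $X_j$. We have $T_1\ge Mt_0/9$ and, for $j\ge1$,
$$\frac{T_j}2\le t_j\le T_j,\qquad|o_j|\le\frac{36T_j}M,\qquad T_{j+1}\ge\frac M{18}T_j,\qquad e_j^\top e_0\le\frac4M. \tag{16}$$
Each cycle takes $m+1\le2/\varepsilon$ steps and multiplies $T_j$ by more than $55$. The losses in cycle $j\ge1$ are at least $T_j^2/8$. They therefore grow at least as fast as a positive multiple of $e^{\varepsilon k}$. All gradient norms are at least $t_0$, which can be made arbitrarily large by increasing $T_0$.

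**Interpolation.** Let $\psi$ be a smooth radial function, with a profile independent of $n$, that equals $1$ on $|x|\le1/2$ and $0$ on $|x|\ge1$. Define
$$L(x)=\frac{|x|^2}2+\sum_{j\ge1}\psi\Big(\frac{x-\frac34T_je_j}{\frac23T_j}\Big)\Big(\frac{|o_j|^2}2-o_j^\top x\Big)-\sum_{j\ge0}\psi\Big(\frac{x-X_j}{\varepsilon t_j/4}\Big)\,t_j\eta_j\,u_j^\top(x-X_j).$$
Let $B_j$ and $B_j'$ be the balls, of radii $\frac23T_j$ and $\varepsilon t_j/4$, that support the terms of the two sums. From (13) and (16):

- The ball $B_j$ lies in $\{T_j/12\le|x|\le17T_j/12\}$, so the $B_j$ are disjoint. They avoid the ray $\mathbb R_+e_0$, which contains slide $0$, because $e_j^\top e_0\le4/M$.
- For $j\ge1$, every point of slide $j$ is at distance less than $T_j/3$ from the center of $B_j$. The corresponding cutoff equals $1$ near these points.
- For $j\ge1$ we have $B_j'\subset B_j$. The ball $B_0'$ avoids the origin and every $B_j$.
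- The only iterate in $B_j'$ is $X_j$, since the earlier points of slide $j$ have coordinate at least $t_j/(1-\varepsilon/4)$.

The sums are therefore locally finite, and $L$ is smooth. Near each point of slide $j$ before $X_j$, it equals $|x-o_j|^2/2$. At $X_j$ it has value $t_j^2/2$ and gradient $t_j(e_j-\eta_ju_j)$. These are the prescribed data, so Algorithm 1 follows the constructed trajectory.

If $a$ is affine, its product with a cutoff of radius $\rho$ has Hessian norm at most
$$C\big(|\nabla a|/\rho+\sup|a|/\rho^2\big),$$
where the supremum is over the supporting ball. For the first sum this is at most $C|o_j|/T_j\le C/M$. For the second it is at most $C\eta_j/\varepsilon\le C/M$. Each point lies in at most two supports, so $\|\nabla^2L-I\|\le C_2/M$ everywhere, for an absolute constant $C_2$.

Take $M=\max\{1000,C_2/\alpha\}$. The hypothesis $\varepsilon r\ge C/\alpha^2$, with $C$ large, then implies $\varepsilon r\ge5M^2$. The function $L$ is strongly convex and equals $|x|^2/2$ near the origin, so its minimum is $0$. A translation moves the starting point to any prescribed $x_0$. ∎
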